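\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{booktabs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools}
\usepackage{thm-restate}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\score}{score}
\newcommand{\lo}{\underline{g}}
\newcommand{\up}{\overline{g}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{On the choice of schedule in linear relaxation based robustness certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang's meta-algorithm IBP-Lin interpolates between interval bound propagation and linear relaxation through a schedule, which says how many layers are unrolled when each layer is bounded. He showed by example that unrolling further can hurt. We ask which schedules are guaranteed to be as good as which others, and whether the best one can be found. For the Fast-Lin and CROWN relaxations we characterize exactly how the certified bound can depend on the schedule: giving up unrolling from some point on never helps, and every function of the schedule that obeys this one law occurs on some ReLU network. We then prove a dichotomy for all relaxations that choose two bounding lines from a neuron's interval and are exact on stable neurons. Under two geometric conditions, full unrolling is always optimal. If either fails, the bound of the best schedule is NP-hard to approximate. If unrolling is limited to any fixed number $K\ge3$ of layers, the problem is NP-hard for every such relaxation.
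\end{abstract}

\section{Introduction}
Let $f$ be an $m$-layer ReLU network whose outputs are the margins of a classifier at a test point $x_0$. The classifier is robust at radius $\epsilon$ when
\begin{equation}\label{eq:attack}
\min_i\ \min_{\|x-x_0\|_\infty\le\epsilon} f_i(x)>0 .
\end{equation}
Bound propagation methods estimate the left side from below by computing an interval for every neuron, one layer at a time. Interval bound propagation (IBP) \cite{gowal} derives these intervals from the preceding layer alone. Fast-Lin and CROWN \cite{weng,wong,crown} replace each activation by two lines and unroll the network back to its input.

Tang \cite{tang} placed both in one family, IBP-Lin, where a \emph{schedule vector} prescribes the amount of unrolling separately for each layer. An $m$-layer network has $m!$ such schedules. IBP-Lin intersects every unrolled bound with the IBP step, so unrolling never loosens the interval that is being computed. However, that interval determines the lines used later, and its effect on the final bound is less clear. In this paper we study the final bound as a function of the schedule.

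\subsection{Related Works}
\paragraph{Partial unrolling}
CROWN-IBP \cite{crownibp} unrolls only at the output layer. DeepPoly \cite{deeppoly} evaluates a bound at every step of the unrolling and keeps the best. Zhong et al.\ \cite{zhong} limit the number of steps to save time, and the experiments in \cite{tensor} find that the depth at which precision saturates varies widely between networks. These works choose the amount of unrolling empirically.

\paragraph{Comparisons between certificates}
The closest earlier result is the last proposition of \cite{tang}. With IBP intervals in all hidden layers, it exhibits a network on which unrolling to the input is worse than stopping early. Lyu et al.\ \cite{lyu21} trace the cases where CROWN loses to IBP to its adaptive lower line, and show that a lower line of slope zero removes them. Jovanovi\'c et al.\ \cite{paradox} prove that the hBox relaxation never loses to IBP. Lyu et al.\ \cite{lyu20} show that full unrolling with a consistent choice of lines solves the associated linear program, so that tighter lines give tighter bounds. They also observe that this can fail without consistency.

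\paragraph{Limits of relaxation and hardness}
The gap between relaxed and exact bounds has been studied experimentally \cite{salman}, through expressivity \cite{baader}, and at random initialization \cite{mao}. Exact verification is NP-complete \cite{katz}. Our hardness results have a different origin, since they hold for networks that are known to be constant on the input box.

\paragraph{Our contribution}
We determine all functions of the schedule that arise as the output of IBP-Lin with the Fast-Lin or CROWN lines (Theorem~\ref{thm:universal}). We then classify relaxations by the complexity of scheduling (Theorem~\ref{thm:dichotomy} and Table~\ref{tab:rules}). The tractable case adapts the argument of \cite{lyu20}. To our knowledge, the characterization and the hardness results are new. Finally, we find the sharp size of the loss in the setting of Tang's example (Proposition~\ref{prop:loss}).

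\begin{table}[t]
\caption{Theorem~\ref{thm:dichotomy} for some relaxations in use. If at most $K\ge3$ layers may be unrolled, the last column is ``NP-hard'' in every row.}
\label{tab:rules}
\centering
\begin{tabular}{lccc}
\toprule
Rule & Nested & Confined & Best schedule vector\\
\midrule
hBox \cite{paradox} & yes & yes & full unrolling\\
DeepPoly-0 \cite{baader} & yes & yes & full unrolling\\
DeepPoly-1 \cite{baader} & yes & no & NP-hard\\
Parallelogram (Fast-Lin) & no & no & NP-hard\\
CROWN, DeepPoly & no & no & NP-hard\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
\paragraph{Networks}
We write $h^0=x$, $z^\ell=W^\ell h^{\ell-1}+b^\ell$ and $h^\ell=[z^\ell]_+$, and the output is $f(x)=z^m$. The \emph{input box} is $\{x:\|x-x_0\|_\infty\le\epsilon\}$. The \emph{true range} of a neuron is the set of values of its pre-activation on the input box.

\paragraph{Intervals and boxes}
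The \emph{interval} of a neuron is the pre-activation bound $[l,u]$ computed by the algorithm. It is \emph{unstable} if $l<0<u$. The \emph{box} of a layer is the product of the sets $[\,[l]_+,[u]_+]$ over its neurons. The box of layer $0$ is the input box.

\paragraph{Wires}
A \emph{wire} is a neuron whose pre-activation is the output of one hidden neuron in the preceding layer. To \emph{carry} a value is to pass it along a chain of wires, and we keep its name along the chain. An input $x_i\in[-1,1]$ is carried in the form $1+x_i$.

\section{Rules and schedules: The two parameters of IBP-Lin}
We first describe the single-layer relaxation.

\begin{defn}[Rule]
A rule assigns to each interval $I=[l,u]$ two affine functions with $\lo_I(z)\le[z]_+\le\up_I(z)$ on $I$. Both are zero if $u\le0$, and both are the identity if $l\ge0$ and $u>0$. Put
\[
R(I)=\{(z,h): z\in I,\ \lo_I(z)\le h\le\up_I(z)\}.
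\]
The rule is \textbf{nested} if $I'\subseteq I$ implies $R(I')\subseteq R(I)$. It is \textbf{confined} if $R(I)\subseteq I\times[\,[l]_+,[u]_+]$ for all $I$.
\end{defn}

No continuity or scale invariance is assumed. The hBox rule, for instance, uses the constant lines $0$ and $u$ on unstable intervals. Most rules in use have the following form.

\begin{defn}[Slope rule]
The slope rule given by $\lambda:(0,1)\to[0,1]$ uses on an unstable interval the lines
\[
\up_I(z)=D(z-l),\qquad \lo_I(z)=\lambda(D)z,\qquad\text{where } D=\frac{u}{u-l}.
\]
It is \textbf{adaptive} if $\lambda$ is not constant.
\end{defn}

The parallelogram relaxation of ReLU analyzed in \cite{tang} has $\lambda(D)=D$. CROWN has $\lambda(D)=\ind{D>1/2}$, while DeepPoly-0 and DeepPoly-1 have $\lambda\equiv0$ and $\lambda\equiv1$. A slope rule is confined exactly when $\lambda\equiv0$. It is nested exactly when $\lambda$ is constant: the chord only moves down when the interval shrinks, while lower lines of different slopes cross at the origin.

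\subsection{From schedule vectors to sets of windows}
Suppose the intervals of all layers before $\ell$ are known, and fix a neuron of layer $\ell$ and a \emph{window} $k\in\{1,\dots,\ell\}$. Write the pre-activation of the neuron as an affine function of $h^{\ell-1}$. For $j=\ell-1,\dots,\ell-k+1$, replace each coordinate of $h^j$ by its lower line if its coefficient is non-negative and by its upper line otherwise, then substitute $z^j=W^jh^{j-1}+b^j$ and collect terms. The minimum of the result over the box of layer $\ell-k$ is denoted by $L_k$. The upper bound $U_k$ is defined symmetrically. This is the procedure LinApprox of \cite{tang}, and $k=1$ is the IBP step.

\begin{defn}[Schedule]
A schedule is a sequence $S=(S_1,\dots,S_m)$ with $S_\ell\subseteq\{2,\dots,\ell\}$. It gives each neuron of layer $\ell$ the interval
\[
\Big[\max_{k\in S_\ell\cup\{1\}}L_k,\ \min_{k\in S_\ell\cup\{1\}}U_k\Big].
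\]
We let $\score_f(S)$ be the smallest lower endpoint in layer $m$, and say that $S$ \textbf{certifies} $f$ if this is positive. A \textbf{schedule vector} is a schedule with all $|S_\ell|\le1$.
\end{defn}

Schedule vectors are the schedules of IBP-Lin. The empty schedule is IBP, and the \emph{full} schedule has $S_\ell=\{\ell\}$ for $\ell\ge2$. We allow sets in order to cover the natural remedy for Tang's example, which is to try several windows and keep the best, as DeepPoly does.

For a fixed schedule, a \emph{$k$-run} to layer $\ell$ is a sequence $h^{\ell-k},z^{\ell-k+1},h^{\ell-k+1},\dots,z^\ell$ that starts in the box of layer $\ell-k$, obeys the affine equations of the network, and satisfies $\lo(z)\le h\le\up(z)$ at every neuron in between. Its values $z$ need not lie in their intervals.

\begin{restatable}[Basic properties of unrolling]{lemma}{runs}\label{lem:runs}
For every rule and schedule, the following hold.
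\begin{enumerate}
\item Every $k$-run satisfies $L_k\le z\le U_k$ at each neuron of its last layer.
\item Each of $L_k$ and $U_k$ is the value of the neuron on a sequence that starts in the box of layer $\ell-k$ and applies one of the two lines at every neuron in between.
\item Start in the input box, and at each hidden neuron choose any $h$ such that $(z,h)$ lies in the convex hull of the ReLU graph over its interval. Then every $z$ reached lies in its interval, so such a choice is always available.
\end{enumerate}
\end{restatable}

By the third statement, every interval contains the true range, and the score is a lower bound for the left side of \eqref{eq:attack}. Every interval is also contained in the one found by IBP. Hence, where IBP finds the true range, all schedules do.

\section{Main result}
There is one evident way to weaken a schedule, which is to abandon it at some point and finish with IBP.

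\begin{defn}[Truncation]
We write $S\sqsubseteq T$ if, for some $j$, we have $S_\ell=T_\ell$ for $\ell<j$, $S_j\subseteq T_j$, and $S_\ell=\emptyset$ for $\ell>j$. We write $S\sqsubset T$ if in addition $S\ne T$.
\end{defn}

This is a partial order. Our first result says that it is the only constraint on the scores.

\begin{restatable}[Characterization of score functions]{theorem}{universal}\label{thm:universal}
Fix an adaptive slope rule, such as the parallelogram or CROWN rule, and let $F$ be a real function on the schedules of length $m$. There exist an $m$-layer ReLU network $f$ and an input box with $\score_f=F$ if and only if
\[
F(S)\le F(T)\quad\text{whenever }S\sqsubseteq T .
\]
\end{restatable}

An order-preserving function on a subset of a finite partial order extends to the whole order, so the same statement holds for schedule vectors alone. We note three consequences.

First, every schedule vector with $S_m\ne\emptyset$ is the only certifying schedule vector on some network. Second, the sliding windows $S_\ell=\{\min(k,\ell)\}$, for $k=2,\dots,m$, can have any prescribed sequence of scores. Third, some network is certified by all but $m$ of the $m!$ schedule vectors, the exceptions being the full schedule and its truncations. This last network needs only $O(m^3)$ neurons (Lemma~\ref{lem:avoid}), although for a general $F$ our network has one output per schedule.

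\subsection{Complexity of scheduling for different types of rules}
We now ask for the best schedule on a given network. In statements about complexity, all weights, intervals and coefficients of lines are rational, and the rule is fixed. We say that \emph{scheduling is hard} over a class $\mathcal C$ of schedules if, for some constant $\eta>0$, it is NP-hard to distinguish
\[
\max_{S\in\mathcal C}\score_f(S)=0\qquad\text{from}\qquad\max_{S\in\mathcal C}\score_f(S)\le-\eta ,
\]
even for single-output networks $f$ that vanish identically on the input box $[-1,1]^5$.

\begin{restatable}[Dichotomy]{theorem}{dichotomy}\label{thm:dichotomy}
Fix any rule.
\begin{enumerate}
\item If the rule is nested and confined, then at every neuron of every network, the interval of the full schedule is contained in the interval of every other schedule.
\item Otherwise, scheduling is hard over schedule vectors. If the rule is not nested, it is hard over every class that contains the schedules with all $S_\ell\subseteq\{2\}$.
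\item In both cases, for each fixed $K\ge3$, scheduling is hard over the schedule vectors with windows at most $K$.
\end{enumerate}
\end{restatable}

Thus, unless $\mathrm P=\mathrm{NP}$, slope zero is the only tractable slope rule. For Fast-Lin and CROWN, the problem remains hard when any number of windows may be intersected at each layer. Taking all of them gives the tightest available interval at each step, but a looser interval can select a line that is more useful later. The proof also gives an unconditional statement: there is at every depth a schedule vector that is optimal on all networks if and only if the rule is nested and confined.

The gap in Tang's example is made large by weights that amplify it from layer to layer. Our gap needs no amplification.

\begin{restatable}[Hardness of the certified radius]{corollary}{radius}\label{cor:radius}
For an adaptive slope rule, the second statement of Theorem~\ref{thm:dichotomy} holds for bias-free networks in which every row of every weight matrix has $\ell_1$-norm one. Moreover, given a network and $\epsilon_0>0$, it is NP-hard to distinguish the following cases at $x_0=0$: one schedule vector certifies at every radius, or no schedule certifies at any radius $\epsilon\ge\epsilon_0$.
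\end{restatable}

These are worst-case results, and we make no claim about trained networks. They also concern lines that are determined by the neuron's interval. Methods that optimize their slopes \cite{lyu20,xu} are not rules in this sense. Neither is the linear program over convex hulls \cite{salman}: when it is used at every layer, it is at least as tight as all schedules, by Lemma~\ref{lem:runs}(3) and induction.

\subsection{The largest loss from unrolling}
Our last result returns to the setting of Tang's example, in which the hidden intervals come from IBP. We measure the loss relative to the width of the IBP interval, so that rescaling the network has no effect.

\begin{restatable}[Sharp loss]{proposition}{loss}\label{prop:loss}
Fix a slope rule with $\lambda(D)/D$ bounded, and define
\[
a_0=0,\qquad a_{j+1}=\max\Big\{a_j,\ \sup_{0<D<1}\frac{\lambda(D)}{D}\,(1-D+a_j)\Big\}.
\]
If all hidden layers use IBP, then every output neuron satisfies
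\[
L_{k+1}\ge L_1-a_k\,(U_1-L_1),\qquad 0\le k<m .
\]
The constant $a_k$ is optimal, already for networks of width one with positive weights.
\end{restatable}

The parallelogram rule has $a_k=k$, and CROWN has $a_k=2^k-1$. More generally, $a_k\le k$ if $\lambda(D)\le D$ for all $D$, and $a_k$ grows exponentially if $\lambda(D)>D$ for a single $D$. The parallelogram is therefore the steepest slope rule whose loss is not exponential in the number of unrolled layers.

\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:runs}}
\runs*
\begin{proof}
Evaluate the successive affine functions in the definition of $L_k$ on a $k$-run. Each replacement can only decrease the value, and the last value is at least $L_k$. This proves the first statement for $L_k$. If we start from the minimizing point of the box and apply at each neuron the line chosen in the replacement, all these inequalities are equalities. This proves the second. The case of $U_k$ is symmetric.

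For the third statement, use induction on the layer. A point of the convex hull satisfies both line inequalities and has $h\in[\,[l]_+,[u]_+]$. So every tail of the sequence built so far is a run, and the first statement applies to every window.
\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}
In the constructions of this section, all inputs range over $[-1,1]$. For a single-output network $f$ we write $L_k[f]$ and $U_k[f]$ for the bounds at its output. They depend only on $S'=(S_1,\dots,S_{m-1})$. A sum of networks of equal depth is formed by placing them side by side on disjoint inputs and adding their outputs. From the definition,
\[
L_k[f+\theta g]=L_k[f]+\theta L_k[g]\quad(\theta\ge0),\qquad U_k[f]=-L_k[-f].
\]

\universal*
\begin{proof}
Let $S\sqsubseteq T$ with index $j$. The two schedules give the same intervals before layer $j$, and at layer $j$ those of $T$ are contained in those of $S$. After that, $S$ uses only the IBP step, which preserves inclusion, while $T$ intersects this step with further bounds. Hence $\score_f(S)\le\score_f(T)$.

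Conversely, let $F$ preserve the order. For every schedule $T$ take the network $G_T$ of Lemma~\ref{lem:avoid}, and let $f$ have the outputs $F(T)+CG_T$, on disjoint inputs. For a large enough constant $C$,
\[
\score_f(S)=\min_T\big(F(T)+C\score_{G_T}(S)\big)=\min_{T:\,S\sqsubseteq T}F(T)=F(S).
\]
Adding a large multiple of a carried input $1+x$ to every output changes no score and makes $f(0)$ positive. So $f$ can be taken to be the margin network of a classifier at $x_0=0$.
\end{proof}

\begin{lemma}[Defeating one schedule]\label{lem:avoid}
For each schedule $T$ of length $m$ there is a single-output $m$-layer network $G_T$ with $O(m^3)$ neurons whose score is zero for $S\sqsubseteq T$ and positive for all other $S$.
\end{lemma}
\begin{proof}
We use induction on $m$. For $m=1$ take the zero function. For $m\ge2$ write $S=(S',S_m)$ and $T=(T',T_m)$. Then $S\sqsubseteq T$ holds exactly when
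\begin{equation}\label{eq:order}
\big(S'=T'\text{ and }S_m\subseteq T_m\big)\quad\text{or}\quad\big(S'\sqsubset T'\text{ and }S_m=\emptyset\big).
\end{equation}
Let $H=[G_{T'}]_+$, viewed as an $m$-layer network, so that $L_1[H](S')=\score_{G_{T'}}(S')$. Let $N$ be given by Lemma~\ref{lem:reverse}. There are finitely many schedules, so for large $\theta$ the bounds $\Lambda_k=L_k[H+\theta N]$ satisfy
\[
\Lambda_k(S')>\Lambda_k(T')\qquad\text{for all }k\ge2\text{ and }S'\sqsubset T'.
\]
By Lemma~\ref{lem:profile} there is a network $P$ with $L_1[P]=0$ and $L_k[P]=\ind{k\notin T_m}-\Lambda_k(T')$ for $k\ge2$, under every schedule. Put $G_T=H+\theta N+P$. Its bounds are as follows.
\begin{itemize}
\item If $S'\not\sqsubseteq T'$, then $L_1>0$.
\item If $S'\sqsubset T'$, then $L_1=0$ and $L_k>0$ for all $k\ge2$.
\item If $S'=T'$, then $L_1=0$ and $L_k=\ind{k\notin T_m}$ for $k\ge2$.
\end{itemize}
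The score is the maximum of $L_k$ over $k\in S_m\cup\{1\}$. It is therefore zero in the cases \eqref{eq:order} and positive otherwise. The step adds $O(m^2)$ neurons.
\end{proof}

\begin{lemma}[Prescribing the bounds of one layer]\label{lem:profile}
There is a constant $c_0>0$ such that, for $2\le r\le\ell$, there are single-output $\ell$-layer networks $A_{\ell,r}$ and $B_{\ell,r}$ with $O(\ell)$ neurons that satisfy, under every schedule,
\[
\begin{array}{llll}
A_{\ell,r}:&\text{true range }[1,2],& U_1=2,& L_k=\ind{k\ge r},\\[2pt]
B_{\ell,r}:&\text{true range }[0,c_0],& U_1=c_0,& L_k=-\ind{k\ge r}.
\end{array}
\]
Consequently, for any reals $p_1=0,p_2,\dots,p_\ell$, some $\ell$-layer network with $O(\ell^2)$ neurons has $L_k=p_k$ for all $k$, under every schedule.
\end{lemma}
\begin{proof}
For $A_{\ell,r}$, carry an input $t$ to layer $\ell-r$ and compute $[t]_+$ and $[-t]_+$ in layer $\ell-r+1$. Carry both to layer $\ell-1$ and output $2-[t]_+-[-t]_+$. IBP finds the true range of every hidden neuron, so the schedule plays no role. A window $k<r$ sees two independent values in $[0,1]$, which gives $L_k=0$ and $U_k=2$. A window $k\ge r$ replaces them by the chords $(1+t)/2$ and $(1-t)/2$, which gives $L_k=1$.

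For $B_{\ell,r}$, choose $D_0$ with $\lambda(D_0)>0$ and let $\gamma=1/(\lambda(D_0)(1-D_0))$. Let $t$ be an affine image of an input, with range $[D_0-1,D_0]$. Compute $[t]_+$ in layer $\ell-r+1$, carry it, and output $\gamma[t]_+$. Again all hidden intervals are true ranges, and $c_0=\gamma D_0$. A window $k<r$ gives $L_k=0$, and a window $k\ge r$ gives $L_k=\min_t\gamma\lambda(D_0)t=-1$.

For the last claim take $\sum_{r=2}^{\ell}\big([p_r-p_{r-1}]_+A_{\ell,r}+[p_{r-1}-p_r]_+B_{\ell,r}\big)$.
\end{proof}

\begin{lemma}[Rewarding looser intervals]\label{lem:reverse}
For each schedule $T'$ of length $m-1$ there is a single-output $m$-layer network $N$ with $O(m^2)$ neurons such that $L_1[N]=0$ under every schedule, and
\[
L_k[N](S')>L_k[N](T')\qquad\text{for all }k\ge2\text{ and }S'\sqsubset T'.
\]
\end{lemma}
\begin{proof}
If $T'$ is the empty schedule, take $N=0$. Otherwise let $j$ be the last index with $T_j\ne\emptyset$. Every $S'\sqsubseteq T'$ is empty after layer $j$ and has $S_j\subseteq T_j$, with $S_j\ne T_j$ when $S'\ne T'$.

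Since $\lambda$ is not constant, subdividing an interval on whose endpoints it differs gives $D<D'$ with $\lambda(D)\ne\lambda(D')$ and $D'/D$ as close to $1$ as we wish. Choose them so that $w:=D/(D'-D)\ge1+c_0$, and let $u=D'w=D(w+1)$. The intervals
\[
I'=[u-w,u]\qquad\text{and}\qquad I=[u-w-1,u]
\]
are unstable, and their lower lines have slopes $\lambda(D')$ and $\lambda(D)$.

Fix $r\in T_j$ and consider the $j$-layer network
\[
Z=A_{j,r}+B_{j,r+1}+E+(u-w-1).
\]
Here $B_{j,r+1}$ is omitted if $r=j$, and $E$ is a non-negative multiple of a carried input $1+x$, chosen so that the true range of $Z$ is $I'$. By Lemma~\ref{lem:profile}, $U_1[Z]=u$ and $L_k[Z]=u-w-1+\ind{k=r}$. So $Z$ receives the interval $I'$ if $r\in S_j$, and $I$ otherwise.

Place in layer $j$ a neuron $q$ with pre-activation $u-Z\ge0$, and carry it to layer $m-1$. In layer $m-1$ add a neuron $v$ whose pre-activation $z_v$ is $u$ minus that of $q$. Let $N_r$ have the output $v+\lambda(D)q$. Both $v$ and $q$ output zero on some input, so $L_1[N_r]=0$ under every schedule.

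Now let $S'\sqsubseteq T'$ and $k\ge2$. The hidden layers after $j$ use only IBP, so $v$ has the same interval as $Z$, and $q$ is relaxed by the identity. If $r\notin S_j$, the first replacement turns the output into
\[
\lambda(D)z_v+\lambda(D)(u-z_v)=\lambda(D)u,
\]
and so $L_k[N_r]=\lambda(D)u$. If $r\in S_j$, it turns the output into
\[
\lambda(D)u+\big(\lambda(D')-\lambda(D)\big)z_v .
\]
The remaining steps bound this from below on all true executions, where $z_v$ takes both signs. Thus $L_k[N_r]<\lambda(D)u$. In this second case all hidden intervals of $N_r$ are true ranges, so $L_k[N_r](S')=L_k[N_r](T')$.

Take $N=\sum_{r\in T_j}N_r$. Passing from $T'$ to $S'\sqsubset T'$ strictly increases the terms with $r\in T_j\setminus S_j$ and leaves the others unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:dichotomy}}
We say that a schedule \emph{kills} a neuron if it gives it an interval with $u\le0$. Let $\mathcal C$ be one of three classes: all schedules, all schedule vectors, or the schedule vectors with windows at most $K$, where $K\ge3$.

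\begin{defn}[Switch]
A switch for $\mathcal C$ is a network on $[-1,1]^4$ with first layer $e_i=[x_i]_+$ and with two marked neurons $y_0,y_1$ in later layers, such that
\begin{enumerate}
\item each of $y_0,y_1$ is killed by some schedule vector in $\mathcal C$ whose sets $S_\ell$ contain no window reaching the input;
\item no schedule in $\mathcal C$ kills both.
\end{enumerate}
\end{defn}

\dichotomy*
\begin{proof}
\textbf{Proof of first statement:}
Call an $\ell$-run to layer $\ell$ for the full schedule a \emph{full run}. We prove two claims by induction on $\ell$, for all schedules $S$ at once:
\begin{itemize}
\item[(i)] on every full run, $z^\ell$ lies in the intervals of $S$;
\item[(ii)] in layer $\ell$, the intervals of the full schedule are contained in those of $S$.
\end{itemize}
Take a full run and a neuron in an earlier layer, with interval $I$ under the full schedule and $J$ under $S$. Claim (i) for the full schedule gives $z\in I$, so $(z,h)\in R(I)$. By (ii) and nestedness, $(z,h)\in R(J)$. By confinement, $h$ also lies within the box computed by $S$. Every tail of the full run is therefore a run for $S$, and Lemma~\ref{lem:runs}(1) gives (i) at layer $\ell$.

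For (ii), fix a neuron of layer $\ell$ and take the sequence of Lemma~\ref{lem:runs}(2) that attains $L_\ell$ for the full schedule. If it is a full run up to $z^j$, then by (i) the coordinates of $z^j$ lie in their intervals. There the lower line is below the upper line, so the value of either line satisfies both inequalities. Hence the whole sequence is a full run, and by (i), $L_\ell$ lies in the interval of $S$. The same holds for $U_\ell$, which proves (ii).

\textbf{Proof of second and third statements:}
By Lemma~\ref{lem:reduction} it suffices to find switches. If the rule is not nested, Lemma~\ref{lem:notnested} gives a switch for all schedules whose killing schedules use only window $2$. In the reduction, satisfiable formulas then have score zero under a schedule with all $S_\ell\subseteq\{2\}$, and the upper bound $-\eta$ in the other case holds for all schedules. This gives hardness over every class in between.

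If the rule is not confined, Lemma~\ref{lem:notconfined} gives a switch for schedule vectors whose killing schedules use windows at most $3$. This proves both statements for such a rule. For a confined rule, the third statement follows from Lemma~\ref{lem:cap}.
\end{proof}

\begin{lemma}[From switches to hardness]\label{lem:reduction}
If there is a switch for $\mathcal C$, then scheduling is hard over $\mathcal C$. When the optimum is zero, it is attained by a schedule vector that uses only window $2$ and the windows of the two killing schedules.
\end{lemma}
\begin{proof}
By a theorem of H{\aa}stad \cite{hastad}, it is NP-hard to distinguish satisfiable CNF formulas with exactly three literals per clause from those in which every assignment violates at least a tenth of the clauses. Take such a formula, with variables $X_1,\dots,X_n$. Let the switch have $\tau+1$ layers.

\paragraph{The network}
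Compute $e_i=[x_i]_+$ for $i=1,\dots,5$ and carry these values to layer $n\tau+1$. For each variable $X_i$, place a copy of the last $\tau$ layers of the switch in layers $(i-1)\tau+2,\dots,i\tau+1$, reading $e_1,\dots,e_4$ from layer $(i-1)\tau+1$. Beside the marked neuron $y_b$ of this copy, add a \emph{literal neuron} $y_{i,b}$ whose pre-activation is that of $y_b$ minus $e_5$. It represents the literal ``$X_i=b$''. Carry all literal neurons to layer $n\tau+1$.

For each clause, compute the minimum of its three literal neurons in four more layers, by two uses of the two-layer gate
\[
\min(a,a')=\big[\,[a]_+-[a-a']_+\big]_+\qquad(a,a'\ge0).
\]
The output is minus the average of these minima. Each marked neuron can be killed, so its true range is non-positive. All literal neurons therefore output zero, and the network vanishes on the input box. In particular no score is positive.

The wires carrying the $e_i$ have interval $[0,1]$ and are relaxed by the identity. So for a neuron in copy $i$, all windows that end in one of the layers $1,\dots,(i-1)\tau+1$ give the same bounds. A window that reaches the input gives the same bounds as it does in the isolated switch. Thus every schedule in $\mathcal C$ acts on each copy as some schedule in $\mathcal C$ acts on the isolated switch. The term $-e_5$ adds a non-negative amount to each $U_k$, and adds zero if the window does not reach the input. It follows that no schedule in $\mathcal C$ kills both $y_{i,0}$ and $y_{i,1}$, and that the killing schedule of $y_b$, used on copy $i$, kills $y_{i,b}$.

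\paragraph{Satisfiable formulas}
Fix a satisfying assignment and kill the true literal of each variable. A wire from a killed neuron is killed. In each gate, use IBP in the first layer and window $2$ in the second. If $a$ is killed, the IBP steps kill the output of the gate. If $a'$ is killed and $a$ is not, both first-layer neurons are relaxed by the identity. Window $2$ then gives $a-(a-a')=a'$, whose maximum is zero. So every clause neuron is killed, and the score is zero.

\paragraph{Formulas far from satisfiable}
Fix any schedule in $\mathcal C$. Let $z^*\le0$ be the true pre-activation of a literal neuron at $x=0$, and let $[l,u]$ be its interval. Raising $x_5$ to $1$ shows that $l\le z^*-1$. If the neuron is not killed, then $u>0$, and the height of the chord above $z^*$ is
\[
\frac{u\,(z^*-l)}{u-l}>0 .
\]
The isolated switch has finitely many schedules, so this height is at least a constant $\kappa>0$ that depends only on the switch and the rule.

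Apply Lemma~\ref{lem:runs}(3) from $x=0$, choosing the chord at every literal neuron that is not killed, and the ReLU at all other neurons. Literal neurons do not feed into the switches, so their pre-activations are indeed the values $z^*$. Define an assignment by setting $X_i=b$ if $y_{i,b}$ is killed, and arbitrarily if neither literal neuron of $X_i$ is killed. No false literal is killed, so each violated clause has minimum at least $\kappa$. The output of this sequence is at most $-\kappa/10$, and hence so is the score.
\end{proof}

\paragraph{Comment:} Take a single copy of the switch and the output $-y_{1,b}$, for $b=0,1$. By the same argument, each of these two networks has a schedule vector of score zero, and no schedule in $\mathcal C$ has score zero on both. This proves the unconditional statement made after Theorem~\ref{thm:dichotomy}.

\medskip
In the next three lemmas, the $e_i$ are carried to wherever they are needed. The neurons $a,a'$ are two wires from $e_3$, both placed in layer $2$. The neurons $c,c'$ are two wires from the carried $e_4$, both placed in the layer just before $y_1$. Thus $c-c'$ ranges over $[-1,1]$ in the IBP step at $y_1$, and it cancels in every longer window.

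\begin{lemma}\label{lem:notnested}
A rule that is not nested has a switch for all schedules, with killing schedules that use only window $2$.
\end{lemma}
\begin{proof}
Take $I'=[l',u']\subseteq I=[l,u]$ and $(z_0,h_0)\in R(I')\setminus R(I)$. The interval $I'$ is unstable, since otherwise $R(I')$ would lie on the ReLU graph. Let $\psi(z,h)$ be whichever of $\lo_I(z)-h$ and $h-\up_I(z)$ is positive at $(z_0,h_0)$.

Layer $3$ has two neurons $\sigma,\sigma'$, each with pre-activation $a-a'$, and we mark $y_0=\sigma$. Layer $4$ has a neuron $v$ with pre-activation
\[
Z=u'e_1+l'e_2+(u-u')\sigma+(l-l')\sigma',
\]
and wires for $e_1,e_2,\sigma,\sigma'$. In layer $5$, the neuron $y_1$ has pre-activation
\[
\psi(Z,v)+\big(1-\psi(0,0)\big)(c-c'),
\]
where $Z$ is recomputed from the wires in layer $4$.

Window $2$ at layer $3$ kills $y_0$. If instead IBP is used through layer $4$, then $v$ has interval $I$. Window $2$ at layer $5$ then replaces $v$ by the line that appears in $\psi$. All terms cancel, and $y_1$ is killed.

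Suppose a schedule kills $y_0$. It also kills $\sigma'$, so the IBP step gives $v$ the interval $I'$. This is its true range, so no window changes it. At $y_1$ we have $U_1\ge1$, by taking the point of the box with $c=1$ and all other coordinates zero. Next take a true execution with $Z=z_0$ and change the output of $v$ to $h_0$. This gives a $k$-run for every $k\ge2$, so $U_k\ge\psi(z_0,h_0)>0$. Hence $y_1$ is not killed.
\end{proof}

\begin{lemma}\label{lem:notconfined}
A rule that is not confined has a switch for schedule vectors, with killing schedules that use windows at most $3$.
\end{lemma}
\begin{proof}
There are an unstable $I=[l,u]$ and $(z_0,h_0)\in R(I)$ with $\phi(h_0)>0$, where $\phi(h)$ is one of $-h$ and $h-u$. Compute $p=[ue_1+le_2]_+$ in layer $2$, and carry $p,a,a'$ to layer $3$. In layer $4$, give $y_0$ the pre-activation $a-a'$, and give $y_1$ the pre-activation $\phi(p)+c-c'$. IBP finds the true ranges in the first three layers, so only $S_4$ matters.

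At $y_0$ we have $U_1=U_2=1$ and $U_3=U_4=0$. At $y_1$ we have $U_1=1$ and $U_2=\max_{[0,u]}\phi=0$. For $k=3,4$, take a true execution in which $p$ has pre-activation $z_0$, and change the output of $p$ and of its wire to $h_0$. This is a $k$-run, so $U_k\ge\phi(h_0)>0$ at $y_1$. Thus window $3$ kills $y_0$, window $2$ kills $y_1$, and no single window kills both.
\end{proof}

\begin{lemma}\label{lem:cap}
A confined rule has a switch for the schedule vectors with windows at most $K$.
\end{lemma}
\begin{proof}
On an unstable interval, confinement and soundness force the lower line to vanish on $[l,0]$, so it is zero. Carry $a,a'$ to layer $K$. In layer $K+1$, give $y_0$ the pre-activation $a-a'$, and add $v=[e_1+a-a']_+$. In layer $K+2$, give $y_1$ the pre-activation $-v+c-c'$.

If $K\notin S_{K+1}$, every window at layer $K+1$ treats $a$ and $a'$ as independent. Then $y_0$ is not killed and $v$ has interval $[-1,2]$. The lower line of $v$ is zero, so window $2$ kills $y_1$.

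If $K\in S_{K+1}$, this window reaches layer $1$ and $a-a'$ cancels. Then $y_0$ is killed, and $v$ has interval $[0,1]$ and is relaxed by the identity. At $y_1$ we have $U_1=1$. A window $2\le k\le K$ ends in one of the layers $2,\dots,K$ with the function $-e_1-a+a'$, so $U_k=1$ too. Hence $y_1$ is not killed.
\end{proof}

\section{Proof of Corollary~\ref{cor:radius}}
\radius*
\begin{proof}
Choose $D<D'$ with $\lambda(D)\ne\lambda(D')$, and let $I'=[1-1/D',1]$ and $I=[1-1/D,1]$. The two lower lines cross at the origin, so Lemma~\ref{lem:notnested} applies with $\psi(z,h)=\lambda(D)z-h$. The network of Lemma~\ref{lem:reduction} then has no biases.

Define $\pi^0_j=1$ and $\pi^\ell_i=\sum_j|W^\ell_{ij}|\pi_j^{\ell-1}$. These numbers are positive because no row is zero. Replace $W^\ell_{ij}$ by $W^\ell_{ij}\pi_j^{\ell-1}/\pi_i^\ell$, so that each row has $\ell_1$-norm one. A slope rule commutes with positive scaling, so this divides all bounds of each neuron by its value of $\pi$. At the output, $\pi$ is bounded independently of the formula: wires preserve it, it is bounded at the literal neurons, each gate multiplies the larger input value by at most three, and averaging does not increase the maximum. So the gap $\eta$ remains a positive constant.

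Since there are no biases and $x_0=0$, the score of every schedule is proportional to $\epsilon$. Add the bias $\eta\epsilon_0$ to the output, with $\eta$ taken rational. For a satisfiable formula, one schedule vector has score $\eta\epsilon_0>0$ at every radius. In the other case every schedule has score at most $\eta(\epsilon_0-\epsilon)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:loss}}
\loss*
\begin{proof}
Say that a number is \emph{$a$-close} to $[l,u]$ if it lies in $[l-a(u-l),\,u+a(u-l)]$. Follow the sequence of Lemma~\ref{lem:runs}(2) that attains $L_{k+1}$. We claim that after $j$ relaxed layers, all its values are $a_j$-close to their IBP bounds. This holds at the start, with $a_0=0$.

An affine layer preserves $a$-closeness, since IBP maps midpoints by $h\mapsto Wh+b$ and widths by $|W|$. Stable neurons preserve it too. So does the chord, which maps $[l,u]$ affinely onto $[0,u]$. For the lower line, write $l=-u(1-D)/D$ and $u-l=u/D$. If $z$ is $a_j$-close to $[l,u]$, then
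\[
-u\,\frac{\lambda(D)}{D}(1-D+a_j)\ \le\ \lambda(D)z\ \le\ u+u\,\frac{\lambda(D)}{D}\,a_j ,
\]
so $\lambda(D)z$ is $a_{j+1}$-close to $[0,u]$. This proves the claim, and the case $j=k$ gives the inequality.

For optimality, take a chain of $k$ hidden neurons followed by the identity. Let each affine map be increasing and send the preceding box onto either $[0,1]$ or an interval $[D-1,D]$, with $D$ chosen separately for each layer. All coefficients in the unrolling are non-negative, so $L_{k+1}$ is obtained by starting at the left end of the input interval and applying the lower lines. Let $a$ be the distance of the current value below its box, divided by the width of the box. The first choice preserves $a$, and the second replaces it by $\frac{\lambda(D)}{D}(1-D+a)$. Choices that approach the maximum in the recursion bring the final value arbitrarily close to $a_k$.
\end{proof}

\end{document}
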